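\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\Opt}{\mathrm{OPT}}
\newcommand{\one}{\mathbf{1}}

\title{Optimal Adaptivity Gaps for\\ Stochastic Minimization of Subadditive Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose we must pick one configuration for each job in a data center. The resources that a configuration uses are random, and we learn them only after picking it. We pay for the resources of all jobs together, with economies of scale. An \emph{adaptive} strategy sees each outcome before making its next choice, while a \emph{non-adaptive} strategy makes all choices in advance. How much can adaptivity save?

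When the goal is to maximize a value, this \emph{adaptivity gap} is now understood for very general functions and constraints. We determine it for minimizing a cost. For $n$ independent multi-valued elements, a monotone subadditive cost, and an arbitrary fixed family of feasible solutions, the worst-case gap is $\Theta(\log^2 n)$. The lower bound already holds when each job picks one of its options and the cost is a monotone norm.

The same method handles stochastic packing, where feasibility depends on the outcomes. Suppose the value is monotone submodular, the load is monotone subadditive, the probing constraints are downward-closed, and every single outcome fits by itself. Then a non-adaptive strategy with $O(\log^2 n)$ times the capacity obtains a $\frac12-o(1)$ fraction of the adaptive optimum, and this much capacity can be necessary for any constant fraction. The bound does not depend on the number of packing constraints. Both upper bounds follow from a covering theorem for decision trees, which we prove by a rank argument.
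\end{abstract}

\section{Introduction}

Suppose a data center has to run a list of jobs, each in one of several configurations. The resources that a configuration needs are drawn independently from a known distribution and are revealed when it is launched. The operator pays for all the resources at the end. The bill might be the maximum load on a machine, the number of machines needed, or the price of a network joining the sites that were used. The operator wants to minimize the expected bill.

This problem fits the \emph{multi-value} probing model of Bradac, Singla, and Zuzic~\cite{BSZ19}, with a cost in place of a value. There are $n$ elements, and each independently takes a random \emph{type} that is revealed by a probe. We must probe a feasible set of elements, and we pay a function $c$ of their types. The bills above are all \emph{monotone} and \emph{subadditive}. So is any monotone norm of a sum of non-negative load vectors, and so are the optima of set cover, facility location and graph coloring as functions of the set of demands.

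An optimal strategy is a decision tree, which may be exponentially large. A fixed solution is easier to store and to run in parallel, and much of the work on stochastic minimization measures itself against the best fixed solution~\cite{KRT00,GKNS18,Mol19,IS20}. The \emph{adaptivity gap} is the worst ratio between the two optima. It tells us what is lost by this restriction.

For maximizing a value there is a general theory. Over all prefix-closed constraints, the gap is exactly $2$ for monotone submodular functions~\cite{BSZ19} and $\tilde\Theta(\log^2 n)$ for monotone norms~\cite{LLZ25,RS26}. For minimizing a cost, the bounds we know of use the structure of the problem. For example, the gap is $\Theta(\log m/\log\log m)$ when jobs pick configurations and the cost is the maximum load on $m$ resources~\cite{GKNS18,EGMMZ23}. A general norm may be a maximum of exponentially many loads, so this gives only a polynomial bound in $n$. We ask:
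\begin{quote}
\emph{How large can the adaptivity gap be for minimizing a monotone subadditive cost over arbitrary constraints?}
\end{quote}
We show that the answer is $\Theta(\log^2 n)$.

Costs also matter for maximization. The general theory assumes that the feasibility of a probing sequence does not depend on its outcomes. This excludes stochastic knapsack and stochastic packing~\cite{DGV04,DGV05}, where the study of adaptivity gaps began. In those problems a strategy adapts in order to keep a random load within capacity. Our second contribution is to find how much extra capacity restores the factor $2$ of~\cite{BSZ19}.

\subsection{Overview of Results}

Logarithms are to base $2$. For $n\ge2$ and $1\le r\le n$, let
\[
\Gamma(n,r)=\min\Big\{r,\ \log n\cdot\log\Big(2+\frac r{\log n}\Big)\Big\}.
\]
Our main result, proved in \S\ref{sec:cost}, is tight in both the number of elements and the size of a solution.

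\begin{theorem}\label{thm:main}
Consider stochastic cost minimization with at most $n$ independent elements, a fixed family of feasible sequences of length at most $r$, and a monotone subadditive cost. The worst-case adaptivity gap is $\Theta(\Gamma(n,r))$. In terms of $n$ alone it is $\Theta(\log^2 n)$. The lower bound holds for assignment constraints, two equally likely types per element, and a cost that is a monotone norm.
\end{theorem}

The upper bound does not depend on the number of types. It is attained by simulating the adaptive strategy once on sampled types and committing to the elements that the simulation probes. This conversion does not look at the cost, so it works for all monotone subadditive costs at once. The theorem also shows that any $\alpha$-approximation to the best fixed solution is an $O(\alpha\log^2 n)$-approximation to the best adaptive strategy.

Under general constraints the lower bound holds for Bernoulli elements as well (Remark~\ref{rem:bernoulli}). For maximizing a monotone norm, Li, Liu, and Zhang~\cite{LLZ25} prove a gap of $O(\log^2 n/\log\log n)$. Thus in the worst case adaptivity helps asymptotically more for minimizing a norm than for maximizing it.

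In \S\ref{sec:packing} we turn to stochastic packing, where a strategy collects value until its load first exceeds the capacity.

\begin{theorem}\label{thm:packing}
Consider stochastic packing with at most $n$ independent elements, downward-closed probing constraints, a monotone submodular value, and a monotone subadditive load under which each single type has load at most $1$. Let $\Opt$ be the adaptive optimum with capacity $1$.
\begin{enumerate}
\item[(a)] Some non-adaptive strategy with capacity $O(\log^2 n)$ has expected value at least $\big(\frac12-\frac1{16n^2}\big)\Opt$.
\item[(b)] For an absolute constant $\epsilon>0$ and all large $n$, there is an instance in which every non-adaptive strategy with capacity $B\in[1,\epsilon\log^2 n]$ has expected value $O(B/\log^2 n)\cdot\Opt$. It has an additive value, linear packing constraints, and no probing constraints.
\end{enumerate}
\end{theorem}

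Part (a) applies to any number of linear packing constraints. It also applies to any downward-closed family of feasible sets of types that contains the singletons. In that case capacity $B$ means that the types can be split into $B$ feasible sets. The constant $\frac12$ cannot be raised by adding more capacity.

\subsection{Techniques and Challenges}

\paragraph{Upper Bounds:} We analyze the random walk strategy of Gupta, Nagarajan, and Singla~\cite{GNS16}. It follows the optimal tree using \emph{virtual} types and then pays for the independent \emph{true} types of the elements on its path. The results on maximization show that the true types are not worth much less than the virtual ones. We need the opposite inequality. It does not follow by exchanging the two samples, because only the virtual types determine the path. The induction of~\cite{BSZ19} is also unavailable, since the marginals of a subadditive function need not be subadditive.

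All we know about the cost is that the outcomes of the adaptive strategy are cheap. So we try to cover the true types on one path by the virtual types on a few \emph{other} paths. If we condition on the unordered pair of samples of every element, the strategy becomes a decision tree on fair bits. Two leaves \emph{conflict} on an element if both read its bit and get different answers. In that case the virtual type at one leaf is the true type at the other. We now cover greedily, each time using a cheap leaf that conflicts with ours on an $\Omega(1/\log n)$ fraction of the uncovered elements.

The main step is to show that this rarely gets stuck. If a leaf is stuck with $a$ uncovered elements, we free these $a$ coordinates, which enlarges its subcube by a factor of $2^a$. Two stuck leaves whose enlarged subcubes meet have at least one conflict, but only $O(a/\log n)$ conflicts. A rank bound of Alon~\cite{Alo97} then shows that no point lies in more than $2^{a/2}$ enlarged subcubes. Hence these leaves have total probability at most $2^{-a/2}$.

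\paragraph{Lower Bounds:} In a complete binary tree with a different element at each node, any two leaves conflict exactly once. This gives a gap of $\Omega(\log n)$. To gain a second logarithm we use $\Theta(\log n)$ levels of such trees, with geometrically decreasing weights. An error-correcting code applied to the earlier outcomes selects the trees of each level. This layered design is due to Rubinstein and Singla~\cite{RS26}. The use of codes whose distance improves with the time since two runs first differed appears in Zhang's lower bound for prophet inequalities~\cite{Zha26}.

Our extra difficulty is that assignment constraints let a fixed solution mix pieces of many runs. A bound on each pair of runs allows $M$ runs to have conflicts of total weight $\Theta(M^2)$, and this would give only $\Omega(\log n)$. We use codes that control collisions within whole lists, and we charge the collisions to the branchings of the runs. This bounds the weight by $O(M)$.

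\subsection{Further Related Work}

Gupta et al.~\cite{GNS16,GNS17} began the study of adaptivity gaps over arbitrary prefix-closed constraints and asked for a polylogarithmic bound for subadditive values. Special classes of norms were treated in~\cite{PRS23,KMS24}, and the question was answered in~\cite{LLZ25}. Non-adaptive stochastic load balancing has been studied for the makespan~\cite{KRT00,GKNS18}, for $\ell_p$ norms~\cite{Mol19}, and for symmetric norms~\cite{IS20}. Dean, Goemans, and Vondr\'ak~\cite{DGV05} bound the gap of stochastic packing in terms of the number of constraints.

Two other kinds of stochastic minimization lie outside our model. In stochastic covering the outcomes decide when a strategy may stop, and the gap can be polynomial~\cite{GV06,AAK19}. In the problems of~\cite{WGW22}, such as finding a small minimum, the objective decreases as more elements are probed.

\section{Multi-Value Probing with Costs}

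\subsection{Costs over Independent Elements}

Let $V$ be a set of at most $n$ elements, where $n\ge2$. Each $e\in V$ has a finite set $T_e$ of types. These sets are disjoint, and $T$ is their union. The random types $X_e\in T_e$ are independent and have known distributions. For $S\subseteq V$ we write $X_S=\{X_e:e\in S\}$ and $T_S=\bigcup_{e\in S}T_e$.

All our set functions map $2^T$ to $\mathbb R_{\ge0}$, vanish on $\emptyset$, and are monotone. A function $c$ is
\begin{itemize}
\item \emph{subadditive} if $c(A\cup A')\le c(A)+c(A')$ for all $A,A'$;
\item \emph{submodular} if $c(A\cup A')+c(A\cap A')\le c(A)+c(A')$ for all $A,A'$;
\item a \emph{monotone norm} if $c(A)=\|\one_A\|$ for a norm on $\mathbb R^T$ that is non-decreasing in the absolute value of each coordinate.
\end{itemize}
The first class contains the other two.

\subsection{Adaptive Strategies, Minimization, and Packing}

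An \emph{adaptive strategy} is a decision tree $\T$. Each internal node is labeled by an element $e$ and has one child for each type in $T_e$. No element appears twice on a path. We write $S(X)$ for the set of elements on the path followed by $X$. Randomizing over trees does not help in either of the following problems.

\begin{defn}[Cost minimization]
We are given a cost $c$ and a non-empty family $\calC$ of sequences of distinct elements. A tree is feasible if each of its root-leaf paths is in $\calC$. The goal is to minimize $\E[c(X_{S(X)})]$. Under \emph{assignment constraints}, $V$ is partitioned into jobs, and $\calC$ consists of all sequences with exactly one element from each job.
\end{defn}

\begin{defn}[Packing]
We are given a value $f$, a load $c$, a capacity $B$, and a downward-closed family $\calC\subseteq2^V$. A tree is feasible if the set of elements on each path is in $\calC$. It earns $f(X_P)$, where $P$ is the longest prefix of its path with $c(X_P)\le B$. The goal is to maximize the expected earnings. The packing constraints are \emph{linear} if $c$ is a maximum of finitely many non-negative additive functions.
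\end{defn}

\subsection{Non-Adaptive Strategies and Adaptivity Gaps}

A \emph{non-adaptive strategy} is a single feasible sequence. The \emph{adaptivity gap} of a class of minimization problems is the least $\alpha$ such that, on every instance in the class, the optimal non-adaptive cost is at most $\alpha$ times the optimal adaptive cost.

\begin{defn}[Random walk strategy~\cite{GNS16,BSZ19}]
Given $\T$, let $X$ and $X'$ be independent copies of the type vector, called \emph{virtual} and \emph{true}. The random walk strategy probes $S=S(X)$ in the order of the path and obtains the types $X'_S$.
\end{defn}

This is a distribution over feasible sequences that is independent of the true types. Hence some single sequence does at least as well in expectation. We use the next result only in \S\ref{sec:packing}.

\begin{fact}[\cite{BSZ19}]\label{fact:bsz}
For every tree and every monotone submodular $f$, we have $\E[f(X'_S)]\ge\frac12\E[f(X_S)]$. Moreover, for every $\delta>0$ there is an instance with prefix-closed constraints and monotone submodular $f$ in which no non-adaptive strategy obtains a $\frac12+\delta$ fraction of the adaptive value.
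\end{fact}

\section{Adaptivity Gaps for a Monotone Subadditive Cost}\label{sec:cost}

We prove the covering theorem in \S\ref{sec:cover}. The upper bound of Theorem~\ref{thm:main} follows in \S\ref{sec:upper}, and the lower bound is in \S\ref{sec:lower}. Throughout, let
\[
L=\log(2n+1),\qquad K=\min\big\{r,\ 9L+4L\ln(1+r/L)\big\}.
\]
Note that $1\le K=O(\Gamma(n,r))$.

\subsection{A Covering Theorem for Decision Trees}\label{sec:cover}

For a downward-closed family $\F\subseteq2^T$, let $\chi_\F(A)$ be the least number of parts in a partition of $A$ into members of $\F$ and singletons.

\begin{theorem}\label{thm:cover}
For every tree of depth at most $r$ and every downward-closed $\F\subseteq 2^T$, the random walk satisfies
\[
\Pr\big[X_S\in\F\ \text{ and }\ \chi_\F(X'_S)>K\big]\le\frac1{16n^3}.
\]
\end{theorem}

For a fixed set $S$, statements of this kind follow from Talagrand's inequality on control by several points~\cite{Tal95}. Here $S$ depends on $X$.

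A \emph{partial assignment} is a map $\omega:S(\omega)\to\{0,1\}$ with $S(\omega)\subseteq V$. Its \emph{measure} is $\mu(\omega)=2^{-|S(\omega)|}$. The \emph{conflict set} of two partial assignments is
\[
\Delta(\omega,\omega')=\{e\in S(\omega)\cap S(\omega'):\omega_e\ne\omega'_e\}.
\]
The first lemma is a weak form of Alon's bound on neighborly families of boxes~\cite{Alo97}. We include its short proof.

\begin{lemma}\label{lem:rank}
Let $d\ge0$ be an integer. Let $H$ be a set of partial assignments with $1\le|\Delta(\omega,\omega')|\le d$ for all distinct $\omega,\omega'\in H$. Then $|H|\le(2n+1)^d$.
\end{lemma}

\begin{proof}
The case $d=0$ is clear. We have
\[
|\Delta(\omega,\omega')|=\sum_{e\in V}\big(\one[\omega_e=0]\,\one[\omega'_e=1]+\one[\omega_e=1]\,\one[\omega'_e=0]\big),
\]
where an indicator is zero if its coordinate is unassigned. So for each $s$, the $H\times H$ matrix with entries $s-|\Delta(\omega,\omega')|$ has rank at most $2n+1$. The entrywise product of these matrices over $s=1,\dots,d$ is $d!$ times the identity. The rank of an entrywise product is at most the product of the ranks.
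\end{proof}

\begin{lemma}\label{lem:stuck}
Let $a\ge1$ and $m\ge0$ be integers, and let $H$ be a set of partial assignments any two of which conflict. Suppose each $\omega\in H$ has a set $A(\omega)\subseteq S(\omega)$ of size $a$ such that
\[
|\Delta(\omega,\omega')\cap A(\omega)|\le m\qquad\text{for all }\omega'\in H.
\]
Then $\sum_{\omega\in H}\mu(\omega)\le2^{-a}(2n+1)^{2m}$.
\end{lemma}

\begin{proof}
Let $U(\omega)$ be the set of points of $\{0,1\}^V$ that agree with $\omega$ on $S(\omega)\setminus A(\omega)$. A uniform point lies in $U(\omega)$ with probability $2^a\mu(\omega)$.

Suppose $y\in U(\omega)\cap U(\omega')$ with $\omega\ne\omega'$. Outside $A(\omega)\cup A(\omega')$, both assignments agree with $y$ wherever they are defined. Hence $\Delta(\omega,\omega')\subseteq A(\omega)\cup A(\omega')$, and so $1\le|\Delta(\omega,\omega')|\le2m$. By Lemma~\ref{lem:rank}, each point $y$ lies in $U(\omega)$ for at most $(2n+1)^{2m}$ choices of $\omega$. Averaging over $y$ proves the lemma.
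\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
Since $\chi_\F(X'_S)\le r$, we may assume $K=9L+4L\ln(1+r/L)$.

\emph{Reduction to fair bits.} We use the standard symmetrization of a double sample. Draw independent type vectors $Z^0,Z^1$ and an independent uniform $b\in\{0,1\}^V$. Set $X_e=Z_e^{b_e}$ and $X'_e=Z_e^{1-b_e}$. The pair $(X,X')$ has the required law. We fix $Z^0,Z^1$ and prove the bound over the choice of $b$.

The strategy is now a binary decision tree that reads $b_e$ whenever it probes $e$. If $Z^0_e=Z^1_e$, it still reads $b_e$ and continues in one of two copies of the same subtree. Each leaf is a partial assignment $\omega$, is reached with probability $\mu(\omega)$, and determines $S$, $X_S$ and $X'_S$. Two distinct leaves conflict at the node where their paths separate.

Call a leaf \emph{good} if its virtual types form a member of $\F$. For $e\in\Delta(\omega,\omega')$, the true type of $e$ at $\omega$ equals its virtual type at $\omega'$. Therefore:
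\begin{equation}\label{eq:swap}
\text{if $\omega'$ is good, the true types at $\omega$ of any subset of $\Delta(\omega,\omega')$ form a member of $\F$.}
\end{equation}

\emph{Greedy covering.} For each good leaf $\omega$, start with $R=S(\omega)$. While $|R|>8L$, look for a good leaf $\omega'$ with
\[
|\Delta(\omega,\omega')\cap R|\ge\frac{|R|}{4L},
\]
and remove $\Delta(\omega,\omega')$ from $R$. If there is no such leaf, stop and call $\omega$ \emph{stuck}.

Just before the $t$-th removal we have $8L<|R|\le re^{-(t-1)/(4L)}$. So there are at most $1+4L\ln(1+r/L)$ removals. If $\omega$ is not stuck, at most $8L$ elements remain, and we take their types as singletons. By~\eqref{eq:swap}, such a leaf has $\chi_\F(X'_S)\le K$.

\emph{Stuck leaves are rare.} For $8L<a\le n$, let $H_a$ be the set of good leaves that get stuck with $|R|=a$. Apply Lemma~\ref{lem:stuck} to $H_a$, taking $A(\omega)$ to be the final set $R$ and $m=\lfloor a/(4L)\rfloor$. Its hypothesis holds because all leaves in $H_a$ are good. We get
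\[
\sum_{\omega\in H_a}\mu(\omega)\le2^{-a+2mL}\le2^{-a/2}\le(2n+1)^{-4}.
\]
Summing over at most $n$ values of $a$ completes the proof.
\end{proof}

\subsection{Upper Bound of $O(\log^2 n)$}\label{sec:upper}

Applying the following inequality to an optimal tree gives the upper bound in Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:decouple}
For every tree of depth at most $r$ and every monotone subadditive $c$,
\[
\E[c(X'_S)]\le12K\cdot\E[c(X_S)].
\]
\end{theorem}

To deduce this from Theorem~\ref{thm:cover}, we must pay for the singletons and for the rare event that the covering fails. The singletons are handled by a known maximal inequality~\cite{Hit88}. For the rare event we use a stopping argument in the style of Burkholder~\cite{Bur73}. Let $W=\max_{e\in S}c(\{X'_e\})$, with $W=0$ if $S$ is empty.

\begin{lemma}\label{lem:max}
For every $s\ge0$, we have $\Pr[W>s]\le2\Pr[c(X_S)>s]$.
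\end{lemma}

\begin{proof}
Call a type $t$ \emph{expensive} if $c(\{t\})>s$. For a node $v$ labeled $e$, let $q_v$ be the probability that $X_e$ is expensive. Let $a_v$ be the probability that the walk reaches $v$ and no earlier node has an expensive type, virtual or true. Considering the first node with an expensive type gives $\Pr[W>s]\le\sum_v2a_vq_v$. The events that this first node is $v$ and that its virtual type is expensive are disjoint. They have probabilities $a_vq_v$, and each implies $c(X_S)>s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:decouple}]
Fix $u>0$ and let $\F=\{A:c(A)\le u/K\}$. Walk down the tree, revealing both $X_e$ and $X'_e$ at each node. Pause after the first probe at which the true types revealed so far cost more than $u$. A pause occurs exactly when $c(X'_S)>u$. Let $S^+$ be the set of elements probed after the pause.

Consider the event
\[
\mathcal E=\big\{c(X'_S)>3u,\quad c(X_S)\le u/K,\quad W\le u/K\big\}.
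\]
On $\mathcal E$, the true types up to the pause cost at most $u+u/K\le2u$. By subadditivity, $c(X'_{S^+})>u$. Every member of $\F$ and every singleton of $X'_{S^+}$ costs at most $u/K$, so $\chi_\F(X'_{S^+})>K$. By monotonicity we also have $X_{S^+}\in\F$.

Given everything revealed up to the pause, the rest of the walk is a random walk on a fixed subtree with fresh types. Theorem~\ref{thm:cover} applied to this subtree gives $\Pr[\mathcal E]\le\frac1{16}\Pr[c(X'_S)>u]$. With Lemma~\ref{lem:max},
\[
\Pr[c(X'_S)>3u]\le\tfrac1{16}\Pr[c(X'_S)>u]+3\Pr[c(X_S)>u/K].
\]
Integrating over $u>0$ yields $\big(\frac13-\frac1{16}\big)\E[c(X'_S)]\le3K\,\E[c(X_S)]$. The theorem follows since $144/13<12$.
\end{proof}

\subsection{Lower Bound of $\Omega(\log^2 n)$}\label{sec:lower}

Let $k=2^D$ for an integer $D\ge1$, and let $1\le J\le k$. We construct an instance with at most $2^{9k}$ elements, fewer than $2k4^J$ jobs, and gap at least $kJ/100$.

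\paragraph{Example:} There are $J$ \emph{levels}. Level $j$ has $4^j$ \emph{groups}, and each group has $k$ jobs. The jobs are written $(j,i,s)$ with $j\in[J]$, $i\in[4^j]$ and $s\in[k]$. A \emph{run} $x$ assigns a bit to every job. Let $x_{j,i}\in\{0,1\}^k$ be its bits in group $(j,i)$. Its \emph{$j$-prefix} $x_{\le j}$ consists of its bits in levels $1,\dots,j$.

Given a list of words of the same length, say that a word is \emph{repeated at $i$} if an earlier word in the list has the same $i$-th symbol. The following lemma is proved in Appendix~\ref{app:codes} by choosing the codes at random.

\begin{lemma}\label{lem:codes}
Let $j\in[J]$, $1\le d\le\min\{D,j-1\}$ and $Q_d=2k^3\,2^{k/2^d}$. There is a map $C_{j,d}$ from $(j-d)$-prefixes to $[Q_d]^{4^j}$ with the following property. For any list of $\ell\le k^2$ distinct prefixes, the number of their codewords that are repeated at $i$, averaged over $i\in[4^j]$, is at most $2^{1-d}\ell$.
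\end{lemma}

The \emph{tag} of a run $x$ in group $(j,i)$ is
\[
g_{j,i}(x)=\big(C_{j,d}(x_{\le j-d})_i\big)_{1\le d\le\min\{D,j-1\}}.
\]
It depends only on $x_{\le j-1}$, and it is empty in level $1$. Since $D(3D+1)\le4\cdot2^D$, a group has at most $\prod_{d\le D}Q_d\le2^{D(3D+1)+k}\le2^{5k}$ possible tags.

The elements are the tuples $e=(j,i,g,\sigma)$, where $g$ is the tag of some run in group $(j,i)$ and $\sigma$ is a binary string of length less than $k$. So each tag of each group has its own binary tree of elements. The element $e$ belongs to job $(j,i,|\sigma|+1)$. It has two equally likely types $(e,0)$ and $(e,1)$, and we give it \emph{weight} $w(e)=4^{-j}$. There are at most $2^{2k+1}\cdot2^{5k}\cdot2^k\le2^{9k}$ elements. We impose assignment constraints, so every feasible set has weight $kJ$.

For job $(j,i,s)$, a run $x$ \emph{uses} the element $e=(j,i,g_{j,i}(x),\sigma)$, where $\sigma$ consists of the first $s-1$ bits of $x_{j,i}$. It \emph{sees} the type $(e,b)$, where $b$ is the $s$-th bit. Let $Y(x)$ be the set of types that $x$ sees. Every type is seen by some run. We define the cost by $c(A)=\|\one_A\|$, where
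\[
\|z\|=\min\Big\{\sum_x\lambda_x\ :\ \lambda\ge0,\ \ \sum_x\lambda_x\one_{Y(x)}\ge|z|\Big\}.
\]
This is a monotone norm. It satisfies $c(Y(x))\le1$ for every run $x$.

\paragraph{Analysis:} The element that a run uses for a job depends only on the bits of lexicographically earlier jobs. An adaptive strategy can therefore process the jobs in this order and treat the bits it observes as a run $x$. Its outcome is $Y(x)$, so it always pays at most $1$.

To analyze fixed solutions, say that a set of runs \emph{splits} an element if each of its two types is seen by one of these runs.

\begin{lemma}\label{lem:split}
The elements split by a set of $M\le k^2$ runs have total weight at most $11M$.
\end{lemma}

\begin{proof}
Assume $M\ge1$. Let $P_j$ be the set of $j$-prefixes of the runs, and let $N_j=|P_j|$. Thus $1=N_0\le N_1\le\dots\le N_J=M$. We view the sets $P_j$ as the layers of a rooted tree. Let $\tau_{j,i}$ be the number of distinct tags of the runs in group $(j,i)$.

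Fix a group $(j,i)$ and one of these tags. If the runs with this tag have $q$ distinct strings $x_{j,i}$, they split exactly $q-1$ elements with this tag. These are the branching nodes of the binary trie of the $q$ strings. The pair $(g_{j,i}(x),x_{j,i})$ is determined by $x_{\le j}$, so there are at most $N_j$ such pairs. Hence the group has at most $N_j-\tau_{j,i}$ split elements. Writing $\E_i$ for the average over the groups of level $j$, the total split weight is at most
\begin{equation}\label{eq:total}
\sum_{j=1}^J\E_i[N_j-\tau_{j,i}]\ \le\ M+\sum_{j=1}^J\E_i[N_{j-1}-\tau_{j,i}].
\end{equation}

Fix $j$. For each $1\le d\le\min\{D,j-1\}$ we form a list $R_{j,d}\subseteq P_{j-d}$. If $d<D$, it consists of the prefixes that have a sibling. If $d=D$, it is all of $P_{j-D}$. Let $h(v)\ge1$ be the number of prefixes in $P_{j-1}$ that extend or equal $v$. Sort each list by non-increasing $h$, and let $H_{j,d}=\sum_{v\in R_{j,d}}h(v)$. We say that $v\in R_{j,d}$ is repeated at $i$ if its codeword under $C_{j,d}$ is repeated at $i$ in this list.

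Suppose two distinct prefixes in $P_{j-1}$ have the same tag in group $(j,i)$. Let $j-d'$ be the first level where they differ, and let $d=\min\{d',D\}$. Their $(j-d)$-prefixes are distinct members of $R_{j,d}$ whose codewords agree at $i$. So one of these two is repeated at $i$. It follows that if we discard from $P_{j-1}$ every prefix that extends or equals a repeated one, the remaining prefixes have distinct tags. Hence
\[
N_{j-1}-\tau_{j,i}\le\sum_d\ \sum_{v\in R_{j,d}\text{ repeated at }i}h(v).
\]
For each integer $z\ge1$, the prefixes with $h(v)\ge z$ form an initial segment of their list. Applying Lemma~\ref{lem:codes} to these segments and summing over $z$ gives
\begin{equation}\label{eq:level}
\E_i[N_{j-1}-\tau_{j,i}]\le\sum_d2^{1-d}H_{j,d}.
\end{equation}

Now let $d<D$. A parent with $q\ge2$ children contributes $q\le2(q-1)$ members to the list, so $|R_{j,d}|\le2(N_{j-d}-N_{j-d-1})$. Also $\sum_{v\in P_{j-d}}(h(v)-1)=N_{j-1}-N_{j-d}$. Adding these gives
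\[
H_{j,d}\le2(N_{j-1}-N_{j-d-1}).
\]
When we sum over $j$, each increment of the sequence $N_0,N_1,\dots$ occurs at most $d$ times, so $\sum_jH_{j,d}\le2dM$. For $d=D$ we use $\sum_jH_{j,D}\le JM\le kM$. By~\eqref{eq:total} and~\eqref{eq:level}, the split weight is at most
\[
M+\sum_{d\ge1}2^{1-d}\cdot2dM+2^{1-D}kM=M+8M+2M.\qedhere
\]
\end{proof}

Let $\bar X$ be obtained from $X$ by replacing each type with the other type of the same element. It has the same law as $X$.

\begin{lemma}\label{lem:both}
For every $S\subseteq V$ and every value of $X$,
\[
c(X_S)+c(\bar X_S)\ \ge\ c(T_S)\ \ge\ \tfrac1{50}\min\{w(S),k^2\}.
\]
\end{lemma}

\begin{proof}
The first inequality is subadditivity. For the second, let $S$ be non-empty and let $\lambda$ attain $\Lambda=c(T_S)\ge1$. Set $M=\lceil2\Lambda\rceil\le3\Lambda$. If $M>k^2$, we are done. Otherwise draw $M$ independent runs from the distribution $\lambda/\Lambda$. A given type in $T_S$ is missed by all of them with probability at most $(1-1/\Lambda)^M\le e^{-2}$. So each element of $S$ is split with probability at least $1-2e^{-2}>\frac23$. Lemma~\ref{lem:split} gives $\frac23w(S)\le11M\le33\Lambda$.
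\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Every feasible set $S$ has weight $kJ\le k^2$. By Lemma~\ref{lem:both}, $\E[c(X_S)]\ge kJ/100$. The adaptive cost is at most $1$, so the gap is at least $kJ/100$.

It remains to choose the parameters. If $\min\{r/8,(\log n)/9\}<2$, then $\Gamma(n,r)=O(1)$ and the trivial bound of $1$ suffices. Otherwise let $k$ be the largest power of two not exceeding this minimum. Let $J\le k$ be the largest integer with $2k4^J\le r$, and note that $J\ge1$. The instance has at most $n$ elements and at most $r$ jobs. If $r\le\log n$, then $k=\Omega(r)$. If $\log n<r\le n$, then $k=\Theta(\log n)$ and $J=\Omega(\log(2+r/\log n))$. In both cases $kJ=\Omega(\Gamma(n,r))$.
\end{proof}

\begin{remark}[Bernoulli elements]\label{rem:bernoulli}
With general constraints, a gap of $\Omega(kJ)$ also holds when only active elements are charged. Call $e$ active if its type is $(e,1)$, and let $S_0(x)=\{e:(e,0)\in Y(x)\}$. Add one element $e^*$ that is always active. Charge a set $A$ of active elements
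\[
\max_xw(A\cap S_0(x))+kJ\cdot\one[e^*\in A],
\]
which is a monotone norm of $\one_A$. For each run $x$ there is one feasible sequence. It consists of the elements that $x$ uses, followed by $e^*$ if $w(S_0(x))<kJ/4$.

Every fixed sequence has expected cost at least $kJ/8$. For the adaptive strategy, the first term is at most $22$ by Lemma~\ref{lem:split} with $M\le2$. For a uniform run, $w(S_0(x))$ has mean $kJ/2$ and variance at most $k/12$. By Chebyshev's inequality, the second term has expectation at most $4/(3J)$.
\end{remark}

\section{Adaptivity Gaps for Stochastic Packing with Extra Capacity}\label{sec:packing}

We now prove Theorem~\ref{thm:packing}. The upper bound uses the fact that the same random walk preserves the value and controls the load.

\subsection{Upper Bound of $O(\log^2 n)$ on the Capacity}

\begin{proof}[Proof of Theorem~\ref{thm:packing}(a)]
Take an optimal tree for capacity $1$ that stops as soon as its load exceeds $1$. Every type has load at most $1$, so $c(X_S)\le2$ always. Theorem~\ref{thm:cover} with $r=n$ and $\F=\{A:c(A)\le2\}$ gives
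\begin{equation}\label{eq:overflow}
\Pr[c(X'_S)>2K]\le\frac1{16n^3}.
\end{equation}
Monotonicity gives $\E[f(X_S)]\ge\Opt$, so $\E[f(X'_S)]\ge\Opt/2$ by Fact~\ref{fact:bsz}.

Run the random walk strategy with capacity $2K+1=O(\log^2n)$. It earns $f(X'_S)$ unless $c(X'_S)>2K+1$. In that case $c(X'_{S\setminus\{e\}})>2K$ for every $e\in S$. Since $f$ is subadditive, its earnings always fall short of $f(X'_S)$ by at most
\[
\sum_{e:\{e\}\in\calC}f(\{X'_e\})\cdot\one\big[c(X'_{S\setminus\{e\}})>2K\big].
\]
In each term the two factors are independent, because $S$ depends only on $X$. The first factor has mean at most $\Opt$, since probing $e$ alone is feasible and stays within capacity $1$. The second has mean at most $1/(16n^3)$ by~\eqref{eq:overflow} and monotonicity. Thus the expected shortfall is at most $\Opt/(16n^2)$. Some sequence in the support of the random walk does at least as well as the average.
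\end{proof}

To see that $\frac12$ is the best constant, take the instance from Fact~\ref{fact:bsz}, give every type load zero, and allow all subsets of its feasible sequences. The adaptive optimum does not decrease. The non-adaptive optimum is unchanged because $f$ is monotone.

\subsection{Lower Bound of $\Omega(\log^2 n)$ on the Capacity}

\begin{proof}[Proof of Theorem~\ref{thm:packing}(b)]
Use the elements of \S\ref{sec:lower}, where $J=k$ is the largest power of two not exceeding $(\log n)/9$. Allow every set of elements to be probed. The value is additive, with both types of $e$ worth $w(e)$. The load is the norm $c$, under which each type has load $1$. By LP duality,
\[
c(A)=\max\{y(A): y\ge0,\ y(Y(x))\le1\text{ for all runs }x\}.
\]
The maximum is attained at a vertex of a fixed polytope, so the packing constraints are linear. The adaptive strategy of \S\ref{sec:lower} earns $k^2$ with capacity $1$. Hence $\Opt\ge k^2=\Omega(\log^2n)$.

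Let $1\le B\le k^2/101$ and fix any sequence of distinct elements. Cut it into consecutive blocks with weights in $[101B,101B+1]$, except that the last block may be lighter. If a block $S$ has weight at least $101B$, then Lemma~\ref{lem:both} gives $c(X_S)+c(\bar X_S)>2B$. So this block alone exceeds the capacity with probability at least $\frac12$. These events are independent across blocks. The expected number of blocks that the strategy begins before it overflows is therefore at most $2$. Its expected value is at most $2(101B+1)\le204B$, which is $O(B/\log^2n)\cdot\Opt$.
\end{proof}

\appendix

\section{Existence of the Codes}\label{app:codes}

\begin{proof}[Proof of Lemma~\ref{lem:codes}]
Choose all symbols of all codewords independently and uniformly from $[Q_d]$. Fix a list of $\ell\le k^2$ distinct prefixes, and reveal their $N=\ell4^j$ symbols one codeword after another. Whatever has been revealed so far, the next symbol repeats an earlier symbol in the same position with probability at most $p=k^2/Q_d$.

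Let $t=2^{1-d}N$, which is an integer between $1$ and $N$. Since $2^d\le k$, the probability of at least $t$ repeats is at most
\[
\binom Ntp^t\le\Big(\frac{eNp}t\Big)^t=\Big(\frac{e\,2^d}{4k}\cdot2^{-k/2^d}\Big)^t\le2^{-tk/2^d}=2^{-2k\ell4^{j-d}}.
\]
A $(j-d)$-prefix has fewer than $\frac43k4^{j-d}$ bits, so there are at most $2^{\frac43k\ell4^{j-d}}$ lists of length $\ell$. Using $k\ge2$ and $j-d\ge1$, the probability that some list fails is at most
\[
\sum_{\ell\ge1}2^{-\frac23k\ell4^{j-d}}\le\sum_{\ell\ge1}2^{-5\ell}<1.\qedhere
\]
\end{proof}

\end{document}
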